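\documentclass[11pt]{article}

\title{A Three-Node Proof of the Impossibility Theorem\\ for Node Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\parheading}[1]{\smallskip\noindent\textit{#1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\maketitle

\begin{abstract}
  Roddenberry, Zhu, and Segarra showed that a node embedding function cannot be
  self-contained, consistent, and graph-aware at once.
  In this note, we prove their theorem in a few lines, directly from the definitions.
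  The proof uses one map on three nodes, and one comparison that applies to this map
  in both directions.
  It needs no auxiliary two-node network, no minimization over features, and no appeal
  to self-containedness.
  We then observe that the same reasoning works on a fixed node set, and determine
  the pairs of nodes at which consistency rules out graph-awareness.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A node embedding turns a network into a configuration of points, whose distances are
meant to express how alike the nodes are.
Since many such methods are in use, it is natural to ask which requirements any of them
could meet.
In the spirit of Kleinberg's theorem on clustering~\cite{Kle02}, Roddenberry, Zhu, and
Segarra~\cite{RZS21,RZS24} proposed three axioms for node embedding and proved them
incompatible.

Their proof compares a network with a perturbed copy by way of a third network on two
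nodes, whose embedding is described by the first axiom.
We compare the two networks \emph{directly}.
Specifically, one map that merges two nodes of a triangle is non-expansive from either
network to the other, and this alone puts the second and third axioms in conflict.
The whole proof is in Section~\ref{sec:proof}, and it relies on no lemma or cited result.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of~\cite{RZS21}.
A \emph{pseudodissimilarity function} on a set $X$ is a symmetric map
$X\times X\to[0,+\infty]$ that vanishes on the diagonal.
It is a \emph{dissimilarity function} if it is also finite and positive off the diagonal.

Fix a nonempty set $\cS$ of features and a dissimilarity function $\rho$ on it.%
\footnote{Nonemptiness is tacit in~\cite{RZS21}. If $\cS$ were empty, no network would
have a node, and all three axioms would hold vacuously.}
A \emph{featured dissimilarity network}, or \emph{network} for short, is a triple
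$N=(\cV,d,F)$ consisting of a finite set $\cV$, a dissimilarity function $d$ on $\cV$,
and a map $F:\cV\to\cS$.
A \emph{node embedding function} $\xi$ assigns to each such network a pair
$\xi(N)=(\cV,\phi)$, where $\phi$ is a pseudodissimilarity function on the same set $\cV$.

\section{Main Result}
\label{sec:main}

We first recall the three axioms of~\cite{RZS21}.
The first concerns the smallest nontrivial networks.

\begin{property}[Self-containedness]
  A node embedding function $\xi$ is \emph{self-contained} if there is one function $g$
  such that $\phi(i,j)=g(F(i),F(j);d(i,j))$ whenever $(\{i,j\},\phi)$ is the embedding
  of a two-node network $(\{i,j\},d,F)$.
\end{property}

The second says that a map which expands nothing in the input may expand nothing in the
output.

\begin{defn}
  A map $\Psi:\cV_1\to\cV_2$ is \emph{contractive and dissimilarity non-increasing}
  (CoDNI) from $N_1=(\cV_1,d_1,F_1)$ to $N_2=(\cV_2,d_2,F_2)$ if, for all
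  $k,\ell\in\cV_1$,
  \begin{align}
    \rho(F_1(k),F_1(\ell)) &\geq \rho(F_2(\Psi(k)),F_2(\Psi(\ell))), \label{eq:feature}\\
    d_1(k,\ell) &\geq d_2(\Psi(k),\Psi(\ell)). \label{eq:dissim}
  \end{align}
  Both conditions read $0\geq0$ when $k=\ell$, so only distinct nodes need to be checked.
\end{defn}

\begin{property}[Consistency]
  A node embedding function $\xi$ is \emph{consistent} if, for all networks $N_1,N_2$
  with embeddings $(\cV_1,\phi_1),(\cV_2,\phi_2)$ and every CoDNI map $\Psi$ from $N_1$
  to $N_2$,
  \[
    \phi_1(i,j)\geq\phi_2(\Psi(i),\Psi(j))\qquad\text{for all } i,j\in\cV_1.
  \]
\end{property}

The third asks that the embedding of a pair respond to the rest of the network.
Given $N=(\cV,d,F)$ and distinct $i,j\in\cV$, write $\cD_{ij}$ for the set of
dissimilarity functions $d'$ on $\cV$ with $d'\geq d$ pointwise and $d'(i,j)=d(i,j)$.
For $d'\in\cD_{ij}$, we always use the notation
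\[
  N'=(\cV,d',F),\qquad (\cV,\phi)=\xi(N),\qquad (\cV,\phi')=\xi(N').
\]

\begin{property}[Graph-awareness]
  A node embedding function $\xi$ is \emph{graph-aware} if, for every network $N$ with
  at least three nodes and all distinct nodes $i,j$ of $N$, some $d'\in\cD_{ij}$ gives
  $\phi'(i,j)\neq\phi(i,j)$.
\end{property}

The following is \cite[Theorem~1]{RZS21}, stated so as to show which hypotheses we use.

\begin{theorem}\label{thm:impossible}
  No consistent node embedding function is graph-aware.
  In particular, self-containedness, consistency, and graph-awareness cannot hold together.
\end{theorem}

The proof is in Section~\ref{sec:proof}.

\begin{remark}
  The categorical version in~\cite[Appendix~A]{RZS21} is an immediate consequence.
  By its definition there, a graph-aware functor acts on objects as a graph-aware node
  embedding function, and sends each CoDNI map to the same map of sets, which must then
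  be non-expansive between the embeddings.
  The latter requirement is consistency, so no such functor exists.
\end{remark}

\section{Examples}
\label{sec:example}

Two elementary embeddings show that each of the conflicting axioms can be met without
the other.
Both are self-contained, with $g(s,t;\alpha)=\alpha$.
More substantial examples are given in~\cite[Section~4]{RZS21}.

\parheading{Identity embedding.}
The choice $\phi=d$ is consistent, by~\eqref{eq:dissim}.
It is not graph-aware, because every member of $\cD_{ij}$ agrees with $d$ at $(i,j)$.

\parheading{Diameter embedding.}
The choice $\phi(i,j)=\max d$ for all $i\neq j$ is graph-aware: take a third node $k$
and raise its dissimilarity from $i$ above $\max d$.
By Theorem~\ref{thm:impossible}, it is not consistent.

\section{Proof of Theorem~\ref{thm:impossible}}
\label{sec:proof}

Let $\xi$ be consistent.
Let $N$ be the network on $\{1,2,3\}$ in which all nodes have the same feature and
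distinct nodes have dissimilarity $1$.
Take any $d'\in\cD_{12}$, and define
\[
  \Psi(1)=1,\qquad \Psi(2)=\Psi(3)=2.
\]
In both $N$ and $N'$, distinct nodes have dissimilarity at least $1$, nodes in the image
$\{1,2\}$ of $\Psi$ have dissimilarity at most $1$, and all feature dissimilarities are $0$.
Hence $\Psi$ is CoDNI from $N$ to $N'$ and from $N'$ to $N$.
Since $\Psi$ fixes $1$ and $2$, consistency gives
\[
  \phi(1,2)\geq\phi'(1,2)\geq\phi(1,2).
\]
Thus $\phi'(1,2)=\phi(1,2)$ for every $d'\in\cD_{12}$, and $\xi$ is not graph-aware.
\hfill$\square$

\begin{remark}
  The network $N$ is metric, and the only other network used is $N'$.
  The proof is therefore unchanged if $\xi$ is defined only on metric networks and $d'$
  ranges over the metrics in $\cD_{12}$.
  This recovers~\cite[Remark~3]{RZS21}.
\end{remark}

\section{Relaxations}
\label{sec:relax}

Nothing in this section is needed for Theorem~\ref{thm:impossible}.
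We ask how much of the obstruction remains when either axiom is imposed on fewer networks.

\subsection{Graph-Awareness at One Pair}

Say that $\xi$ is \emph{graph-aware at $(N,i,j)$} if $\phi'(i,j)\neq\phi(i,j)$ for some
$d'\in\cD_{ij}$.
A \emph{retraction} of $N$ onto $\{i,j\}$ is a CoDNI map from $N$ to itself that fixes
$i$ and $j$ and takes no other values.
The map in Section~\ref{sec:proof} is a retraction, and such maps turn out to be the only
obstruction.

\begin{prop}\label{prop:retract}
  Let $i,j$ be distinct nodes of a network $N=(\cV,d,F)$.
  Then $N$ has a retraction onto $\{i,j\}$ if and only if no consistent node embedding
  function is graph-aware at $(N,i,j)$.
\end{prop}

\begin{proof}
  Let $\Psi$ be a retraction and let $d'\in\cD_{ij}$.
  Since $d'\geq d$ everywhere and $d'=d$ on the image of $\Psi$, the map $\Psi$ is CoDNI
  from $N$ to $N'$ and from $N'$ to $N$.
  As before, consistency forces $\phi'(i,j)=\phi(i,j)$.

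  Conversely, suppose that no consistent function is graph-aware at $(N,i,j)$.
  We use $N$ as a test space, in the manner of~\cite{CM13}.
  For nodes $x,y$ of any network $M$, let their embedded dissimilarity be $0$ if some
  CoDNI map from $N$ to $M$ sends $\{i,j\}$ onto $\{x,y\}$, and $1$ otherwise.
  This rule is symmetric, vanishes on the diagonal because constant maps are CoDNI, and
  is consistent because composites of CoDNI maps are CoDNI.
  The identity map shows that $\phi(i,j)=0$.

  Fix $L>\max d$, and let $d'\in\cD_{ij}$ equal $L$ on every pair of distinct nodes other
  than $\{i,j\}$.
  By assumption $\phi'(i,j)=0$, so some CoDNI map $\Psi$ from $N$ to $N'$ sends $\{i,j\}$
  onto itself.
  Every node $k$ satisfies $d'(\Psi(k),\Psi(i))\leq d(k,i)<L$, whence $\Psi(k)\in\{i,j\}$.
  Exchanging the two values of $\Psi$ preserves~\eqref{eq:feature} and~\eqref{eq:dissim},
  by the symmetry of $\rho$ and $d'$, so we may assume that $\Psi$ fixes $i$ and $j$.
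  Since $d'=d$ on $\{i,j\}$, the map $\Psi$ is a retraction of $N$.
\end{proof}

\subsection{Consistency on a Fixed Node Set}

Fix any finite $\cV$ with $|\cV|\geq3$ and any $F:\cV\to\cS$.
Suppose that $\xi$ is defined, and the axioms are imposed, only on networks with this node
set and these features.
Consistency and graph-awareness still conflict.

Indeed, as in~\cite[Section~6]{RZS21}, let $d$ take a single value $\delta>0$ on distinct
nodes, and let $i\neq j$ minimize $\rho(F(i),F(j))$.
The pair $i,j$ is then a closest pair for both $d$ and $\rho$, so the map that fixes $i$
and sends all other nodes to $j$ is a retraction.
The first paragraph of the proof of Proposition~\ref{prop:retract} now applies, as it never
changes $\cV$ or $F$.
In particular, the direct argument covers every network on which the original proof
exhibits a failure of graph-awareness.

\section{Related Work}
\label{sec:related}

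\parheading{The original proof.}
The theorem and its axioms are due to Roddenberry, Zhu, and Segarra, and theirs is the only
earlier proof that we know.
Our comparison is with the arXiv text~\cite{RZS21}.
Of the proceedings version~\cite{RZS24} we have seen only the abstract, which also states
the result for three properties.

The proof in~\cite[Section~6]{RZS21} selects a pair of minimum feature dissimilarity in an
equilateral network, forms the two-node network on that pair, and expresses its embedding
through $g$.
It then uses an inclusion and a collapsing map to obtain two bounds for the perturbed network,
and repeats this for the unperturbed one.
This takes three networks, two kinds of map with separate verifications, and four applications
of consistency.
Section~\ref{sec:proof} takes two networks, one map with one verification, and two applications
of consistency.

We owe the equilateral network to that proof, and our $\Psi$ is its collapsing map followed by
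its inclusion.
The same map between three-node networks appears, in one direction, in the proof
of~\cite[Proposition~2]{RZS21}, to show that the particular procedure of triangle linkage is
inconsistent.
What we add is the observation that this map works in both directions at once, for every
admissible perturbation, and so disposes of all embeddings.

\parheading{The role of self-containedness.}
It is shown in~\cite[Lemma~2]{RZS21} that functors preserving underlying sets and maps are
self-contained.
The same reasoning derives self-containedness from consistency, since a relabeling of a two-node
network and its inverse are both CoDNI.
The two assertions of Theorem~\ref{thm:impossible} are therefore equivalent, and the gain from
omitting the axiom lies in the proof.

\parheading{Axiomatic approaches.}
The model for results of this type is Kleinberg's theorem~\cite{Kle02}.
Compatibility with non-expansive maps was developed as an axiom for clustering by Carlsson and
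M\'emoli~\cite{CM13}, and it is paired with an axiom on two-node networks in~\cite{CMRS13}.
The embedding built in Proposition~\ref{prop:retract} adapts the schemes generated by test spaces
in~\cite{CM13}; see also~\cite{MP20}.
Retractions, and the fact that maps in both directions equalize every monotone invariant, are
standard in the theory of graph homomorphisms~\cite{HN04}.

\section{Conclusion}
\label{sec:conclusion}

The impossibility theorem for node embedding comes down to one fact: an equilateral triangle
retracts onto any one of its sides, and continues to do so when the other two sides are lengthened.
A consistent embedding of that side therefore cannot register the change.
Proposition~\ref{prop:retract} shows that, at any single pair of nodes, such a retraction is the
only way in which consistency can exclude graph-awareness.

\end{document}
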